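\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[Controlled RW with a target distribution]{Controlled random walk with a target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random walk, stochastic control, Skorokhod embedding, doubling measure}
\subjclass[2020]{Primary: 60G50; Secondary: 60G40, 93E20}

\begin{abstract}
A simple random walker may decide to stand still, on the basis of its past and of independent coin tosses, but never $m$ times in a row. We characterize the distributions that its position can have at a prescribed time when $m$ is bounded. The setting is a finite graph of bounded degree with volume doubling and Gaussian or sub-Gaussian heat kernel bounds, and the time is at least a large multiple of the time needed to diffuse across the graph. On the $d$-dimensional discrete torus, the attainable distributions are those which are doubling, down to the scale of one edge, and have dimension uniformly greater than $d-2$. For $d\le2$ the second condition is automatic. The target is attained exactly, and $m$ and the constants in the conditions control each other, independently of the size of the graph. We obtain the corresponding characterization for Brownian motion on a torus run with a bi-Lipschitz clock. We also show that on $\ZZ^d$ a fixed $m=m(d,\ep)$ suffices to end at time $n$, with probability tending to 1, in a suitable set of $n^{\max(d-2,0)/2+\ep}$ sites. The exponent $\max(d-2,0)/2$ is best possible.
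\end{abstract}

\maketitle

\section{Introduction}
Let $\{Y_j\}$ be simple random walk on a connected graph $G$, started at a site $o$. As in Alexander's model on $\ZZ^d$ \cite{Al13}, a controller decides at each time whether the walk takes its next step or stands still. The controlled walk is
\[
  W_i=Y_{\sigma_i},\quad 0\le i\le n,\qquad \sigma_0=0,\quad \sigma_{i+1}-\sigma_i\in\{0,1\}.
\]
A \emph{strategy} is a rule determining $\sigma_{i+1}-\sigma_i$ from $W_0,\dots,W_i$ and from coin tosses independent of $\{Y_j\}$. Thus, given everything observed by time $i$, the process $\{Y_{\sigma_i+j},j\ge0\}$ is a simple random walk from $W_i$. A strategy is \emph{$m$-admissible} if almost surely the walker never stands still $m$ times in a row. In that case
\begin{equation}\label{clock}
  \lfloor s/m\rfloor\le\sigma_{i+s}-\sigma_i\le s \qquad\text{for } 0\le i\le i+s\le n .
\end{equation}

The controller has no influence on the path, only on the pace. Even so, it is shown in \cite{Al13} that on $\ZZ$ the walker can be brought to the origin at time $n$ with probability tending to 1 if $m$ grows like a suitable power of $\log n$. On $\ZZ^2$ it can be brought there with probability bounded below if $m$ grows like a power of $n$. Here we keep $m$ bounded and ask for the full extent of the controller's power: which distributions can $W_n$ have?

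Slowing down on a fixed set of sites changes the equilibrium density by a bounded factor. Using the time left until the deadline, one may hope to gain such a factor on every scale, and so reach very singular distributions. There are two apparent obstacles. First, the walker has to keep moving, so mass must spill from any ball into the neighboring ones. Second, suppose that it takes time $r^\beta$ to diffuse a distance $r$. In the last $R^\beta$ time units the walk passes through about $(R/r)^\beta$ balls of radius $r$, and the controller can at best select one of them. So the density on scale $r$ should not exceed the density on scale $R$ by more than this factor. We will see that, suitably sharpened, these are the only obstacles.

Let $G$ be finite, with diameter $N\ge1$ and stationary distribution $\pi$. Write $|x-y|$ for graph distance, $B(x,r)=\{y:|x-y|\le r\}$, $Q$ for the transition operator of $\{Y_j\}$, and $q_j(x,y)=Q^j(x,y)/\pi(y)$. We assume that for some $\beta\ge2$ and $C_0$, all degrees are at most $C_0$,
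\begin{equation}\tag{H1}
  \pi(B(x,2r))\le C_0\,\pi(B(x,r))\qquad\text{for all $x$ and } r\ge1,
\end{equation}
and for all $x,y$ and $j\ge1$, with $r=j^{1/\beta}$,
\begin{align}
  q_j(x,y)&\le \frac{C_0}{\pi(B(x,r))}\,e^{-|x-y|/(C_0r)},\tag{H2}\\
  q_j(x,y)+q_{j+1}(x,y)&\ge\frac1{C_0\,\pi(B(x,r))}\qquad\text{if }|x-y|\le r.\tag{H3}
\end{align}
We call these assumptions together (H). They are a weak form of the usual Gaussian estimates ($\beta=2$), and of the sub-Gaussian estimates ($\beta>2$) typical of fractal graphs; see \cite{Ba17}. The tori $(\ZZ/L\ZZ)^d$, $L\ge3$, satisfy (H) with $\beta=2$ and $C_0=C_0(d)$, as one sees by summing the Gaussian bounds on $\ZZ^d$ \cite{HS93} over periods.

For a probability distribution $\mu$ on $G$, let
\[
  D_r(x)=\frac{\mu(B(x,r))}{\pi(B(x,r))}
\]
be its density on scale $r$. For $K\ge1$ and $\eta\in(0,1]$, we say $\mu$ is \emph{$(K,\eta)$-regular} if for all $x$, all neighbors $y$ of $x$, and all $1\le r\le R$,
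\begin{align}
  \mu(B(x,2r))&\le K\mu(B(x,r)),\tag{R1}\\
  D_r(x)&\le K(R/r)^{\beta-\eta}D_R(x),\tag{R2}\\
  \mu(B(x,1))&\le K(\mu(x)+\mu(y)).\tag{R3}
\end{align}
Condition (R1) is doubling, and (R3) continues it down to a single edge. Individual sites are allowed to have mass 0. Our main results say that regularity is both necessary and sufficient.

\begin{theorem}\label{nec}
Suppose $G$ satisfies \textup{(H)}. For every $m$ there are $K,\eta,T$, depending only on $m,\beta,C_0$, such that for $n\ge TN^\beta$ the distribution of $W_n$ under any $m$-admissible strategy is $(K,\eta)$-regular.
\end{theorem}

\begin{theorem}\label{suf}
Suppose $G$ satisfies \textup{(H)}. For every $K,\eta$ there are $m,T$, depending only on $K,\eta,\beta,C_0$, with the following property. For every $(K,\eta)$-regular $\mu$, every starting site and every $n\ge TN^\beta$, there is an $m$-admissible strategy with
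\[
  P(W_n=x)=\mu(x)\qquad\text{for all }x\in G.
\]
\end{theorem}

On the torus, (R2) is equivalent, after a change of $K$, to
\begin{equation}\label{dim}
  \mu(B(x,r))\le K(r/R)^{d-2+\eta}\mu(B(x,R))
\end{equation}
for $1\le r\le R\le N$. If $4r\le N$, then $B(x,4r)$ contains a ball of radius $r$ disjoint from $B(x,r)$, so (R1) alone gives
\begin{equation}\label{reverse}
  \mu(B(x,4r))\ge(1+K^{-2})\,\mu(B(x,r)).
\end{equation}
For $d\le2$, iterating \eqref{reverse} yields \eqref{dim} for some $\eta$. Thus in the two dimensions considered in \cite{Al13}, doubling is the only constraint.

The characterization also shows how far the target in \cite{Al13} must be enlarged if $m$ is to stay bounded. For the walk on $\ZZ^d$ started at 0, write $\hP(W_n\in A)$ for the supremum of $P(W_n\in A)$ over $m$-admissible strategies. Conditioning on the coin tosses shows that they do not affect this supremum.

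\begin{theorem}\label{sets}
Let $G=\ZZ^d$ and $d_*=\max(d-2,0)$. For every $\ep>0$ there are a fixed $m$ and sets $A_n\subset\ZZ^d$ with $|A_n|\le n^{d_*/2+\ep}$ such that $\hP(W_n\in A_n)\to1$. Conversely, for every fixed $m$ there is $\ep>0$ such that $\hP(W_n\in A_n)\to0$ whenever $|A_n|\le n^{d_*/2+\ep}$.
\end{theorem}

Finally, let $\{\xi_t\}$ be Brownian motion from 0 on $\TT^d=\RR^d/\ZZ^d$, relative to some filtration. A \emph{bi-Lipschitz clock} is a family of stopping times $\{\sigma_t,0\le t\le1\}$ with $\sigma_0=0$ and $\lambda s\le\sigma_{t+s}-\sigma_t\le\Lambda s$, for some nonrandom $0<\lambda\le\Lambda<\infty$.

\begin{theorem}\label{bm}
A probability measure $\mu$ on $\TT^d$ is the distribution of $\xi_{\sigma_1}$ for some bi-Lipschitz clock, on some filtered probability space, if and only if there are $K$ and $\eta>0$ such that \textup{(R1)} and \eqref{dim} hold for all $x\in\TT^d$ and $0<r\le R\le1$.
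\end{theorem}

\begin{remark}
The work following \cite{Al13} concerns a target site or ball. Gurel-Gurevich, Peres and Zeitouni \cite{GPZ14} showed on $\ZZ$ that, with step probabilities bounded below, the optimal probability of ending at 0 lies between two negative powers of $n$, and that the powers tend to 0 with the lower bound. Armstrong and Zeitouni \cite{AZ16} identified the exponent for general classes of martingales. The diffusion version had been studied in \cite{Mc85,AT10}.

As for the whole distribution, Fabes and Kenig \cite{FK81} showed that a uniformly elliptic diffusion can have a singular law at a fixed time. Safonov and Yuan \cite{SY99} proved that parabolic measures are doubling; see \cite{DG} for a lattice version. Part (R1) of Theorem \ref{nec} is an analog of their theorem, and its proof uses the device of a maximizing scale from \cite{FSY99,SY99}. Our principal contribution is the converse, Theorem \ref{suf}, together with the identification of (R2) as the remaining condition. A model for such a converse is the Beurling--Ahlfors theorem \cite{BA56}, as applied to planar elliptic measure in \cite{CFK81}. Conditions like (R1)--(R2) also occur in the ``capacity good'' measures which Barlow and Murugan \cite{BM18} use as speed measures.
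\end{remark}

\begin{remark}
Theorems \ref{suf} and \ref{bm} solve a Skorokhod embedding problem with a deadline and two-sided bounds on the speed. Without such constraints, embedding in a Markov process was settled by Rost \cite{Ro71}. The functions $g_k$ in Section 3 are exit frequencies in the sense of Lov\'asz and Winkler \cite{LW95}. On the line, embedding at a fixed time with unrestricted speed is treated in \cite{EHJT13}, and embedding in bounded time in \cite{AHS15}.
\end{remark}

\begin{remark}
Our results are sharp as to whether a bounded $m$ suffices, but they do not find the least $m$ for a given target. For the walk on $\ZZ^d$, Theorems \ref{nec} and \ref{suf} describe $W_n$ modulo $L$, for $L$ up to a small multiple of $\sqrt n$. They do not describe its far tails.
\end{remark}

Below, $C$ and $c$ denote positive constants which may change from line to line. They depend only on $\beta,C_0$, together with $m$ in Section 2 and $K,\eta$ in Section 3. For functions on $G$, $f\asymp g$ means $cg\le f\le Cg$ at every site. We write $P_x,E_x$ for the uncontrolled walk started at $x$.

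\section{Proof of Theorem \ref{nec}}
Summing (H2) over annuli and using (H1) gives $P_x(|Y_j-x|>\rho)\le Ce^{-c\rho/j^{1/\beta}}$. If the walk leaves $B(x,\rho)$ by time $s$, then $Y_s$ is farther than $\rho/2$ either from $x$ or from the exit point. Hence by the strong Markov property,
\begin{equation}\label{tail}
  P_x\Big(\max_{j\le s}|Y_j-x|>\rho\Big)\le Ce^{-c\rho/s^{1/\beta}},
\end{equation}
with constants depending only on $\beta,C_0$. Put $s(R)=\lceil R^\beta\rceil$, and call a radius \emph{dyadic} if it is a power of 2.

\begin{lemma}\label{window}
For each $A\ge1$ there are $p(A)\in(0,1)$ and a dyadic $r(A)\ge2m$ such that for $R\ge r(A)$ and $|y-x|\le AR$,
\[
  P_y\big(Y_j\in B(x,R/2)\text{ for all } R^\beta/(4m)\le j\le s(R)\big)\ge p(A).
\]
\end{lemma}

\begin{proof}
Let $\delta\in(0,1)$, $R\ge2/\delta$ and $\ell=\lfloor\delta R\rfloor$. Divide time into blocks of length $b=s(3\ell)$. Suppose a block starts in $B(z,\ell)$, and $|z-z'|\le\ell$. If $Y_b$ or $Y_{b+1}$ is in $B(z',\ell-1)$, then $Y_b\in B(z',\ell)$. So by (H3) and (H1), the block ends in $B(z',\ell)$ with probability at least $2c_1$, where $c_1$ does not depend on $\delta$. By \eqref{tail} there is $C_1$, also independent of $\delta$, such that with probability at least $c_1$ the block both ends in $B(z',\ell)$ and stays in $B(z,C_1\ell)$.

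Use such blocks to follow a geodesic from $y$ to $x$. This takes at most $3A/\delta$ blocks, and time at most $CA\delta^{\beta-1}R^\beta$. Then continue with $z=z'=x$ until time $s(R)$, which takes at most $C\delta^{-\beta}$ more blocks. It remains to choose $\delta$ with $CA\delta^{\beta-1}\le1/(4m)$ and $C_1\delta\le1/2$.
\end{proof}

Fix an $m$-admissible strategy and a site $x$. Let $\mu_s$ be the distribution of $W_{n-s}$, and set
\[
  \mu=\mu_0,\qquad V_s(r)=\mu_s(B(x,r)),\qquad V(r)=V_0(r).
\]
By \eqref{tail},
\begin{equation}\label{back}
  V_s(\rho)\le2V(\rho+Cs^{1/\beta}).
\end{equation}

Suppose $R\ge r(A)$ and $s(R)\le n$. By \eqref{clock}, the walker takes at least $R^\beta/(4m)$ steps between times $n-s(R)$ and $n-s(R/2)$. So if $W_{n-s(R)}\in B(x,AR)$, then with conditional probability at least $p(A)$ both $W_{n-s(R/2)}$ and $W_n$ lie in $B(x,R/2)$. We apply this once, and then repeatedly with $A=1$ at the radii $R/2,R/4,\dots$. With $r_1=r(1)$ and $\gamma=\log_2(1/p(1))$, we get for dyadic $r,R$ with $r_1\le r\le R$ that
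\begin{equation}\label{funnel}
  V(r)\ge p(A)(r/R)^\gamma\,V_{s(R)}(AR).
\end{equation}
It is important that $\gamma$ does not depend on $A$.

We can go one stage further. Let $y$ be a neighbor of $x$. If $W_{n-s(r_1)}\in B(x,r_1)$, then with conditional probability at least $C_0^{-s(r_1)}$ the next $s(r_1)$ steps of $\{Y_j\}$ follow a geodesic to $x$ and then alternate between $x$ and $y$. By \eqref{clock}, at least $r_1$ of these steps are taken. So if in addition $R\ge2r_1$,
\begin{equation}\label{edge}
  \mu(x)+\mu(y)\ge c\,p(A)R^{-\gamma}\,V_{s(R)}(AR).
\end{equation}

We now prove (R1) and (R3). Call a dyadic $R$ \emph{good} if $V(R')\le(R'/R)^{\gamma+1}V(R)$ for all dyadic $R'\ge R$. Let $R$ be good, with $s=s(R)\le n$. By \eqref{back}, $V_s(kR)\le Ck^{\gamma+1}V(R)$ for $k\ge1$. Decomposing according to the distance of $W_{n-s}$ from $x$ and using \eqref{tail}, we obtain for integers $A\ge1$
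\[
  V(R)\le V_s(AR)+C\sum_{k\ge A}e^{-ck}(k+1)^{\gamma+1}V(R).
\]
Fix $A$ large enough that this gives
\begin{equation}\label{good}
  V_{s(R)}(AR)\ge V(R)/2 .
\end{equation}
Let $r_*=\max(r(A),2r_1)$ and $T=2(2r_*)^\beta$.

Given a dyadic $r$ with $r_*\le r\le\max(r_*,N)$, let $R$ maximize $V(R)R^{-\gamma-1}$ among dyadic $R\ge r$. Then $R$ is good and $V(R)>0$. Since $V=1$ on $[N,\infty)$, we have $R\le2r_*N$, so $s(R)\le n$. By \eqref{funnel}, \eqref{good} and maximality,
\[
  V(r)\ge c(r/R)^\gamma V(R)\ge c(R/r)V(r).
\]
The first inequality shows $V(r)>0$, and it follows that $R\le Cr$. Therefore
\[
  V(2r)\le V(2R)\le2^{\gamma+1}V(R)\le CV(r).
\]
For larger $r$ we have $V(2r)=V(r)=1$. In the case $r=r_*$ we have $R\le C$, so \eqref{edge} and \eqref{good} give
\[
  V(1)\ge\mu(x)+\mu(y)\ge cV(r_*).
\]
These bounds prove (R3), and (R1) for all $r\ge1$.

It remains to prove (R2). Let $t\le s(N)$ be a positive integer and $s=mt$, so that $s\le n$. By \eqref{clock},
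\[
  [\sigma_n,\sigma_n+t]\subset[\sigma_{n-s}+t,\ \sigma_{n-s}+(m+1)t].
\]
Compare the expected numbers of visits of $\{Y_j\}$ to $x$ during these two intervals. After division by $\pi(x)$, reversibility gives
\begin{equation}\label{visits}
  \sum_{j=0}^t\sum_yq_j(x,y)\mu(y)\le\sum_{j=t}^{(m+1)t}\sum_yq_j(x,y)\mu_s(y).
\end{equation}
Write $F_j=D_{j^{1/\beta}}(x)$ and $S_t=\sum_{j=1}^tF_j$. By (H2), \eqref{back} and (R1), the right side of \eqref{visits} is at most $CtF_t$. By (H3), the left side is at least $cS_{t-1}$. Hence $\theta S_t\le tF_t$ for a constant $\theta\in(0,1/\beta]$, which we rewrite as $S_{t-1}\le(1-\theta/t)S_t$. Also $S_u\ge cuF_u$, by (R1) and (H1). Thus for $1\le u\le t\le s(N)$,
\[
  uF_u\le CS_u\le C(u/t)^\theta S_t\le C(u/t)^\theta\,tF_t .
\]
Since $F_t=1$ for $t\ge s(N)$, the inequality between the outer terms extends to all $t\ge u\ge1$. This gives (R2) with $\eta=\beta\theta$, and proves Theorem \ref{nec}.

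\section{Proof of Theorem \ref{suf}}
All densities are taken with respect to $\pi$, and we write $\Delta=Q-I$. Suppose $W_i$ has density $h$, and the probability of being at $x$ and taking a step is $g(x)\pi(x)$, where $0\le g\le h$. By reversibility, $W_{i+1}$ has density $h+\Delta g$.

In \cite{Al13} the walker is guided through windows which shrink as the deadline approaches. We guide its distribution through a sequence of densities, which resemble the target on finer and finer scales. Consecutive densities must differ by $\Delta g$ with $g$ positive and of the right size. Simply smoothing the target gives the wrong sign for $g$. We correct the sign by means of Lemma \ref{killed}.

Let $f=\mu/\pi$. We first reduce to the case
\begin{equation}\label{smooth}
  f\asymp D_1 .
\end{equation}
Let $g(x)$ be half the minimum of $f$ over the neighbors of $x$, and let $\tilde f=f-\Delta g$. Since $Qg\le f/2$,
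\[
  g+f/2\le\tilde f\le g+f.
\]
By (R3) and the bound on degrees, $\tilde f\asymp D_1$. By (R1), the distributions $\tilde f\pi$ and $\mu$ give comparable mass to every ball of radius at least 1. So $\tilde f\pi$ is $(C,\eta)$-regular and satisfies \eqref{smooth}. If $W_{n-1}$ has density $\tilde f$, then stepping from $x$ with probability $g(x)/\tilde f(x)$ gives $W_n$ the density $f$, at the cost of increasing $m$ by 1. We may therefore assume \eqref{smooth}. In particular $Qf\asymp f$.

Write $F_t=D_{t^{1/\beta}}$ and $\theta=\eta/\beta$. By (R1) and (H1), $F_u\asymp F_t$ for $u\le t\le2u$, and there is a constant $\kappa$ such that
\begin{equation}\label{slow}
  F_t(y)\le C\Big(1+\frac{|x-y|}{t^{1/\beta}}\Big)^\kappa F_t(x)\qquad\text{for all }x,y\text{ and }t\ge1.
\end{equation}
For $j\ge1$ we also have
\begin{equation}\label{heat}
  cF_j(x)\le Q^jf(x)\le E_x\Big[\Big(1+\frac{|Y_j-x|}{j^{1/\beta}}\Big)^\kappa f(Y_j)\Big]\le CF_j(x).
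\end{equation}
The first inequality follows from (H3) and $Qf\le Cf$. The last follows from (H2) and (R1) by summing over annuli. Finally, (R2) gives, for $1\le u\le t$,
\begin{equation}\label{gain}
  uF_u\le C(u/t)^\theta\,tF_t,\qquad\text{and hence}\qquad \sum_{j=1}^uF_j\le C(u/t)^\theta\,tF_t .
\end{equation}

\begin{lemma}\label{killed}
For every integer $t\ge2$ there is a function $\psi$ with
\[
  \psi\asymp tF_t,\qquad \Delta\psi=\frac{\psi}{tF_t}\,f-F_t .
\]
\end{lemma}

\begin{proof}
Let
\[
  v=\frac f{tF_t},\qquad Z=\sum_{j=0}^tv(Y_j),\qquad \Pi_j=\prod_{i=0}^j\frac1{1+v(Y_i)}.
\]
We think of $\Pi_j$ as a survival probability, and show first that the lifetime is of order at most $t$ from every starting point.

By \eqref{slow} and \eqref{heat}, $E_xv(Y_j)\le CF_j(x)/(tF_t(x))$ for $1\le j\le t$. With \eqref{smooth} and \eqref{gain} this gives $E_xZ\le C$. By the Markov property,
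\[
  E_xZ^2\le2\Big(\max_yE_yZ\Big)^2\le C.
\]
For $t/2\le j<t$, (H3) and \eqref{slow} give $E_x[v(Y_j)+v(Y_{j+1})]\ge c/t$, so $E_xZ\ge c$. By the Paley--Zygmund inequality, $P_x(Z\ge c)\ge c$. Since $\Pi_t\le(1+Z)^{-1}$, it follows that $E_x\Pi_t\le1-c$ for every $x$. Applying the Markov property at multiples of $t+1$, we obtain
\begin{equation}\label{survive}
  E_x\Pi_j\le Ce^{-cj/t}\qquad\text{for all }j\ge0.
\end{equation}

Now define
\[
  \psi(x)=\sum_{j\ge0}E_x\big[\Pi_jF_t(Y_j)\big].
\]
Conditioning on the first step gives $(1+v)\psi=F_t+Q\psi$, which is the required equation. By \eqref{slow} and \eqref{tail},
\[
  E_x\big[F_t(Y_j)^2\big]\le C(1+j/t)^{2\kappa}F_t(x)^2.
\]
Since $\Pi_j^2\le\Pi_j$, the Cauchy--Schwarz inequality and \eqref{survive} yield
\[
  \psi(x)\le CF_t(x)\sum_{j\ge0}e^{-cj/t}(1+j/t)^\kappa\le CtF_t(x).
\]
In the other direction, for $j\le t$, \eqref{slow} gives
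\[
  \Pi_jF_t(Y_j)\ge cF_t(x)\exp\big(-Z-\kappa|Y_j-x|/t^{1/\beta}\big).
\]
The exponent has bounded expectation. By Jensen's inequality, each of the first $t$ terms of $\psi(x)$ is at least $cF_t(x)$.
\end{proof}

\begin{lemma}\label{coarse}
There is an integer constant $M_0\ge2$ such that for every positive multiple $t$ of $M_0$ there is a function $w$ with
\[
  w\asymp tF_t,\qquad f-\Delta w\asymp F_t .
\]
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma \ref{killed}, and a constant $\ep>0$, independent of $t$, with $\ep\psi\le tF_t$. With $u=t/M_0$, put
\[
  w=\ep\,Q^u\psi-\sum_{j=0}^{u-1}Q^jf.
\]
By \eqref{slow} and \eqref{tail}, $Q^uF_t\asymp F_t$ uniformly in $u\le t$. So the first term of $w$ is comparable to $tF_t$, with constants independent of $M_0$. By \eqref{smooth}, \eqref{heat} and \eqref{gain}, the sum is at most $CM_0^{-\theta}tF_t$. Fixing $M_0$ large, we get $w\asymp tF_t$. Next,
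\[
  f-\Delta w=Q^u\Big[\Big(1-\frac{\ep\psi}{tF_t}\Big)f\Big]+\ep\,Q^uF_t .
\]
The first term on the right lies between 0 and $Q^uf\le CF_u\le CM_0F_t$. The second is comparable to $F_t$.
\end{proof}

We now build the intermediate densities. Let $M$ be a multiple of $M_0$, let $t_k=M^k$, and let $k_*\ge1$ be minimal with $t_{k_*}\ge N^\beta$. For $1\le k\le k_*$ let $w_k$ be given by Lemma \ref{coarse} with $t=t_k$, and let $w_0=0$. By \eqref{gain}, $w_{k-1}\le CM^{-\theta}w_k$ with $C$ independent of $M$. Fix $M$ so that $w_{k-1}\le w_k/2$, and define
\[
  f_k=f-\Delta w_k,\qquad g_k=w_k-w_{k-1}.
\]
Each $f_k$ is a probability density, $f_0=f$, and $f_{k_*}\asymp F_{t_{k_*}}=1$. For $1\le k\le k_*$ we have
\begin{equation}\label{chain}
  f_{k-1}=f_k+\Delta g_k,\qquad f_{k-1}\asymp f_k\asymp g_k/t_k .
\end{equation}

One more stage connects this chain to the starting site. Let $t=t_{k_*}$, and let $n_0>t$, to be specified. At time 0 the walker steps with probability $1/2$. After that it steps every time, until time $n_0$. By (H2) and (H3), the density of $W_{n_0}$ is
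\[
  f_{k_*+1}=\tfrac12\big(q_{n_0-1}(o,\cdot)+q_{n_0}(o,\cdot)\big)\asymp1.
\]
Let $U=\frac12(Q^t+Q^{t+1})$. By (H3), $U(x,y)\ge c\pi(y)$, so $U$ contracts the sup norm by a factor $1-c$ on functions of $\pi$-mean zero. Also $I-U=-\Delta\Sigma$, where $\Sigma=\sum_{j<t}Q^j+\frac12Q^t$. Therefore
\[
  g=\Sigma\sum_{i\ge0}U^i(f_{k_*+1}-f_{k_*})
\]
satisfies $\Delta g=f_{k_*}-f_{k_*+1}$ and $|g|\le C_2t$. Taking $g_{k_*+1}=g+2C_2t$ and $t_{k_*+1}=t$, we get \eqref{chain} for $k=k_*+1$ as well, with constants independent of $n_0$.

Choose an integer constant $C_3$ such that $\ell_k=C_3t_k$ satisfies
\[
  g_k/\ell_k\le\min(f_k,f_{k-1})\qquad\text{for }1\le k\le k_*+1.
\]
Set $n_0=n-\sum_k\ell_k$. Since $\sum_k\ell_k\le CN^\beta$, we have $n_0>t_{k_*}$ if $T$ is large. Divide the time from $n_0$ to $n$ into stages $k=k_*+1,\dots,1$, in that order, with stage $k$ of length $\ell_k$. During stage $k$, let the density $h_i$ move linearly from $f_k$ to $f_{k-1}$. Let $e_i=g_k/\ell_k$ when the move from time $i$ to time $i+1$ belongs to stage $k$. Then
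\begin{equation}\label{flow}
  h_{i+1}=h_i+\Delta e_i,\qquad 0\le e_i\le h_i,\qquad h_n=f.
\end{equation}

The strategy at time $i\ge n_0$ is as follows. The event $\{W_i=x\}$ has probability $h_i(x)\pi(x)$. We make the walker step on a part of this event of probability $e_i(x)\pi(x)$, giving priority to the longest waits. That is, the walker steps if the time since its last step is above a threshold depending on $(i,x)$, stands still if it is below, and tosses a suitable coin at the threshold. By \eqref{flow} and induction, this is well defined and $W_i$ has density $h_i$. In particular $W_n$ has distribution $\mu$.

It remains to check admissibility. By the priority rule, for $n_0\le i<i'\le n$,
\begin{equation}\label{queue}
  P(W_i=x,\ \sigma_{i'}=\sigma_i)=\pi(x)\Big(h_i(x)-\sum_{j=i}^{i'-1}e_j(x)\Big)^+ .
\end{equation}
By \eqref{chain}, there is an integer constant $m_0$ such that $e_j\ge h_i/m_0$ whenever moves $i$ and $j$ belong to the same stage or to consecutive stages. The stages shorter than $m_0$ come last, and their total length is at most $3m_0$. So if $n_0\le i\le n-4m_0$, the moves $i,\dots,i+m_0-1$ meet at most two stages, and \eqref{queue} vanishes for $i'=i+m_0$. Thus the walker almost surely never stands still $4m_0$ times in a row. This proves Theorem \ref{suf}.

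\section{Proof of Theorem \ref{sets}}
For $L\ge3$, paths on $(\ZZ/L\ZZ)^d$ lift uniquely to paths on $\ZZ^d$ from 0, so strategies on the two graphs correspond.

We begin with the converse statement. Fix $m$, and apply Theorem \ref{nec} with $L$ a small multiple of $\sqrt n$. By \eqref{dim} if $d\ge3$, and by \eqref{reverse} if $d\le2$, there is $\eta'>0$ such that
\[
  P(W_n=x)\le Cn^{-(d_*+\eta')/2}
\]
for every site and every $m$-admissible strategy. Any $\ep<\eta'/2$ then works.

For the first statement we use a digit measure, of the kind introduced by Kahane \cite{Ka69}. Fix $\delta\in(0,1)$ and a large integer $b$. Constants may now depend on $d,\delta,b$. Choose $I\subset\{1,\dots,b-2\}^d$ with $|I|=\lceil b^{d_*+\delta}\rceil$. Let $p$ be the mixture of the uniform distribution on $I$, with weight $1-\delta$, and the uniform distribution on $\{0,\dots,b-1\}^d$, with weight $\delta$. Then $\max p\le b^{-d_*-\delta}$, and all digits outside $\{1,\dots,b-2\}^d$ have the same weight. On the torus of side $L=b^k$, let $\mu$ be the distribution of a site whose $k$ vector digits in base $b$ are i.i.d.\ with law $p$.

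Consider two $b$-adic cubes of equal size which touch, possibly only at a corner. After the first place where their digits differ, all digits of both are outside $\{1,\dots,b-2\}^d$. So their masses are comparable. Hence for $1\le r\le N$, the mass of $B(x,r)$ is comparable to that of a $b$-adic cube of side comparable to $r$ containing $x$. This gives (R1) and (R3), and the bound on $\max p$ gives \eqref{dim} with $\eta=\delta$. All constants are uniform in $k$.

Take $m,T$ from Theorem \ref{suf}, and for large $n$ let $k$ be maximal with $T(db^k)^2\le n$. Then $L\asymp\sqrt n$, and some $m$-admissible strategy gives $W_n$ modulo $L$ the distribution $\mu$. If $b$ is large enough, the entropy of $p$ is at most
\[
  \log2+\log|I|+\delta d\log b\le\big(d_*+(d+2)\delta\big)\log b .
\]
By the law of large numbers, there is a set of at most $L^{d_*+(d+3)\delta}$ sites of the torus with $\mu$-measure tending to 1. Let $A_n$ consist of the lifts of these sites within Euclidean distance $\sqrt n\log n$ of the origin. Since $E\|W_n\|_2^2\le n$, we have $P(W_n\in A_n)\to1$, while
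\[
  |A_n|\le C(\log n)^d\,n^{(d_*+(d+3)\delta)/2}.
\]
Taking $\delta$ small, and $A_n$ empty for small $n$, completes the proof.

\section{Proof of Theorem \ref{bm}}
Suppose $\mu$ satisfies (R1) and \eqref{dim}. For $x\in(\ZZ/L\ZZ)^d$ let $\mu_L(x)=\mu\big((x+[0,1)^d)/L\big)$. By doubling,
\[
  \mu_L(x)\asymp\mu(B(x/L,1/L)),\qquad \mu_L(B(x,r))\asymp\mu(B(x/L,r/L))\quad\text{for }r\ge1.
\]
So $\mu_L$ is regular, uniformly in $L$. By Theorem \ref{suf}, it is attained by an $m$-admissible strategy at time $n=T'L^2$, where the integers $m,T'$ do not depend on $L$.

Lift the walk to $\ZZ^d$. The process $W_{\lfloor nt\rfloor}/L$ is a martingale with jumps of size at most $1/L$. Its predictable covariation is $\sigma_{\lfloor nt\rfloor}/(dL^2)$ times the identity matrix. By \eqref{clock}, the martingales and their covariations are jointly tight. Any subsequential limit is a continuous martingale $X_t$ with covariation $\sigma_tI$, where
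\[
  \frac{T's}{dm}\le\sigma_{t+s}-\sigma_t\le\frac{T's}d,
\]
and $X_1$ modulo $\ZZ^d$ has distribution $\mu$. Inverting the time change and using L\'evy's characterization gives $X_t=\xi_{\sigma_t}$ modulo $\ZZ^d$, where $\xi$ is a Brownian motion and $\{\sigma_t\}$ is a bi-Lipschitz clock.

Conversely, let a bi-Lipschitz clock be given, and let $\mu_s$ be the distribution of $\xi_{\sigma_{1-s}}$. We follow Section 2 with $\beta=2$, $n=1$ and $s(R)=R^2$. Use sup-norm balls, so that $V(R)=1$ for $R\ge1/2$, and allow negative powers of 2 as dyadic radii. The clock advances by at least $3\lambda R^2/4$ between times $1-R^2$ and $1-R^2/4$, and by at most $\Lambda R^2$ after time $1-R^2$. By Brownian scaling, \eqref{tail} holds, and Lemma \ref{window} holds for the time interval $[3\lambda R^2/4,\Lambda R^2]$ with no lower bound on $R$. Therefore \eqref{back}, \eqref{funnel} and \eqref{good} hold for dyadic $0<r\le R\le1/2$, the last for good $R$. The maximizing argument gives (R1) for all $r>0$.

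For $t\le\min(\lambda,1)$ and $s=t/\lambda$ we have
\[
  [\sigma_1,\sigma_1+t]\subset[\sigma_{1-s}+t,\ \sigma_{1-s}+(1+\Lambda/\lambda)t].
\]
Compare the expected times spent by $\xi$ in $B(x,\delta)$ during these intervals, divide by the volume of the ball, and let $\delta\to0$. Put $F_u=u^{-d/2}\mu(B(x,\sqrt u))$. Fatou's lemma, the Gaussian bounds, \eqref{back} and (R1) give
\[
  S(t):=\int_0^tF_u\,du\le\theta^{-1}tF_t
\]
for some $\theta>0$ independent of $x$ and $t$. Thus $t^{-\theta}S(t)$ is nondecreasing. Since $S(t)\asymp tF_t$ by doubling, this is \eqref{dim} with $\eta=2\theta$ for $R^2\le\min(\lambda,1)$. Doubling extends it to all $R\le1$.

\begin{thebibliography}{99}

\bibitem{Al13} K. S. Alexander, Controlled random walk with a target site, \emph{Electron. Commun. Probab.} \textbf{18} (2013), no. 43.

\bibitem{AHS15} S. Ankirchner, D. Hobson and P. Strack, Finite, integrable and bounded time embeddings for diffusions, \emph{Bernoulli} \textbf{21} (2015), 1067--1088.

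\bibitem{AT10} S. N. Armstrong and M. Trokhimtchouk, Long-time asymptotics for fully nonlinear homogeneous parabolic equations, \emph{Calc. Var. Partial Differential Equations} \textbf{38} (2010), 521--540.

\bibitem{AZ16} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} \textbf{26} (2016), 1467--1494.

\bibitem{Ba17} M. T. Barlow, \emph{Random Walks and Heat Kernels on Graphs}, Cambridge University Press, 2017.

\bibitem{BM18} M. T. Barlow and M. Murugan, Stability of the elliptic Harnack inequality, \emph{Ann. of Math.} \textbf{187} (2018), 777--823.

\bibitem{BA56} A. Beurling and L. Ahlfors, The boundary correspondence under quasiconformal mappings, \emph{Acta Math.} \textbf{96} (1956), 125--142.

\bibitem{CFK81} L. Caffarelli, E. Fabes and C. Kenig, Completely singular elliptic-harmonic measures, \emph{Indiana Univ. Math. J.} \textbf{30} (1981), 917--924.

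\bibitem{DG} J.-D. Deuschel and X. Guo, Quenched local central limit theorem for random walks in a time-dependent balanced random environment, arXiv:1710.05508.

\bibitem{EHJT13} E. Ekstr\"om, D. Hobson, S. Janson and J. Tysk, Can time-homogeneous diffusions produce any distribution?, \emph{Probab. Theory Related Fields} \textbf{155} (2013), 493--520.

\bibitem{FK81} E. Fabes and C. Kenig, Examples of singular parabolic measures and singular transition probability densities, \emph{Duke Math. J.} \textbf{48} (1981), 845--856.

\bibitem{FSY99} E. Fabes, M. V. Safonov and Y. Yuan, Behavior near the boundary of positive solutions of second order parabolic equations II, \emph{Trans. Amer. Math. Soc.} \textbf{351} (1999), 4947--4961.

\bibitem{GPZ14} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, \emph{Electron. Commun. Probab.} \textbf{19} (2014), no. 24.

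\bibitem{HS93} W. Hebisch and L. Saloff-Coste, Gaussian estimates for Markov chains and random walks on groups, \emph{Ann. Probab.} \textbf{21} (1993), 673--709.

\bibitem{Ka69} J.-P. Kahane, Trois notes sur les ensembles parfaits lin\'eaires, \emph{Enseign. Math.} \textbf{15} (1969), 185--192.

\bibitem{LW95} L. Lov\'asz and P. Winkler, Efficient stopping rules for Markov chains, \emph{Proc. 27th ACM Symposium on Theory of Computing} (1995), 76--82.

\bibitem{Mc85} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, \emph{Stochastics} \textbf{15} (1985), 161--182.

\bibitem{Ro71} H. Rost, The stopping distributions of a Markov process, \emph{Invent. Math.} \textbf{14} (1971), 1--16.

\bibitem{SY99} M. V. Safonov and Y. Yuan, Doubling properties for second order parabolic equations, \emph{Ann. of Math.} \textbf{150} (1999), 313--327.

\end{thebibliography}

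\end{document}
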